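# Accelerating an Autonomous Unicycle with Its Steering Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle consisting of a rolling disc and a point mass actuated along the axle is studied. Its forward speed is uncontrollable in the linear approximation, and it is asked how fast this speed can grow in the nonlinear model. The stroke of the mass and the tilt of the wheel are limited, the contact force stays in the friction cone, and the unicycle does not move backward. Under these conditions, the speed is proven to grow at most like $\sqrt t$, however strong the actuator is, and more slowly if the tilt tends to zero. Growth of order $\sqrt t$ is achieved from straight rolling at any positive speed with an arbitrarily small force. When the stroke and tilt limits satisfy explicit inequalities, the best constant is the value of a scalar periodic optimal control problem. For short strokes, this problem is solved in closed form to leading order.

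## I. Introduction

Single-wheeled vehicles have to balance, steer and propel themselves through one contact point. A minimal model of such a vehicle was introduced by Vizi, Orosz, Takács and Stépán [1]: a disc rolls on a horizontal plane, and one actuator moves a point mass along its axle. They showed that this actuator suffices for lane changes and turns, while the forward speed is uncontrollable in the linearization about straight rolling. Path following was developed in [2]. A second actuator was then added for propulsion [3], and the friction demand of the two-actuator design was calculated in [4].

Nonholonomic systems can also gain momentum from periodic changes of shape [5], [6]. The results closest to this study concern the Chaplygin sleigh. Its acceleration by an oscillating mass was investigated in [7]. For a sleigh with a periodically driven rotor, it was proven in [8] that the speed grows like $t^{1/3}$ while the constraint force remains bounded. The authors of [8] stress the importance of such a bound, since a growing force eventually causes slipping. Contact forces of balls and vertical discs driven by internal masses were computed in [9]. These works treat prescribed excitations, and they do not determine the best growth over all inputs that avoid slipping.

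This study asks how fast the steering mass alone can accelerate the unicycle of [1] before the wheel would slip. The friction cone immediately limits the speed to linear growth. For forward motion with limited stroke and tilt, the true order turns out to be $\sqrt t$, and it requires leaning.

The main difficulty of the upper bound is that a strong actuator might pump energy through the nutation of the wheel, whose frequency grows with the speed. Friction is shown to prevent this. For the lower bound, motions are parametrized by the angular momentum about the contact point, an idea used for pivoted linkages in [10]. The speed is then changed by third-order terms, in the spirit of the power series method [11, Ch. 8].

Section II gives the model and states the results. The upper bounds are proven in Section III, and accelerating motions are constructed in Section IV. Section V concludes. The longer calculations are placed in the appendices.

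## II. Modeling the Unicycle

### A. Governing equations

The wheel is a homogeneous disc of mass $m$ and radius $R$. The point mass $m_0$ is at position $r$ on the axle and is driven by the internal force $u$. Units are chosen so that $R=g=m+m_0=1$. The yaw and tilt angles are $\psi$ and $\vartheta$, and

$$s=\sin\vartheta,\quad c=\cos\vartheta,\quad T=\tan\vartheta,\quad \rho=m_0r .$$

Let $\mathbf e_1$ be the heading direction, $\mathbf e_z$ the vertical, and $\mathbf e_h=\mathbf e_z\times\mathbf e_1$. The axle points along $\mathbf e_2=c\,\mathbf e_h+s\,\mathbf e_z$, and $\mathbf e_3=\mathbf e_1\times\mathbf e_2$. Subscripts $1,2,3$ denote components in this frame. The angular velocity of the wheel has $\omega_1=\dot\vartheta$ and $\omega_3=c\dot\psi$.

Relative to the contact point, the center of gravity of the whole unicycle is at

$$\rho\,\mathbf e_2+\mathbf e_3=y\,\mathbf e_h+z\,\mathbf e_z,\qquad y=\rho c-s,\quad z=c+\rho s .$$

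Rolling without slipping gives its velocity

$$\mathbf v=(\omega_2-\rho\omega_3)\mathbf e_1+(\dot\rho-\omega_1)\mathbf e_2+\rho\omega_1\mathbf e_3=v_1\mathbf e_1+\dot y\,\mathbf e_h+\dot z\,\mathbf e_z. \tag{1}$$

The angular momentum about this point is $\mathbf L=I\omega_1\mathbf e_1+J\omega_2\mathbf e_2+I\omega_3\mathbf e_3$. Here and below,

$$
\begin{gathered}
J=m/2,\quad \nu=m/m_0,\quad I=J/2+\nu\rho^2,\quad A=1+J,\quad D=AI+J\rho^2,\\
E=I+\rho(\rho-T),\quad h=1+\rho T/A,\quad H=Jc+z=Ach .
\end{gathered}
$$

Let $\mathbf F=F_1\mathbf e_1+F_h\mathbf e_h+N\mathbf e_z$ be the contact force. The balance laws $\dot{\mathbf v}=\mathbf F-\mathbf e_z$ and $\dot{\mathbf L}=-(\rho\mathbf e_2+\mathbf e_3)\times\mathbf F$ read

$$F_1=\dot v_1-\dot\psi\dot y,\qquad F_h=\ddot y+\dot\psi v_1,\qquad N=1+\ddot z, \tag{2}$$

$$
\begin{aligned}
\tfrac{d}{dt}(I\omega_1)&=J\omega_2\omega_3-IT\omega_3^2+zF_h-yN,\\
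J\dot\omega_2&=-F_1,\\
\tfrac{d}{dt}(I\omega_3)&=-J\omega_1\omega_2+IT\omega_1\omega_3+\rho F_1 .
\end{aligned}\tag{3}
$$

The relative motion along the axle obeys

$$u=m\big(\ddot\rho-\rho(\omega_1^2+\omega_3^2)\big)+m_0(cF_h+sN). \tag{4}$$

Introduce the momenta

$$p=A\omega_2-\rho\omega_3,\qquad q=Dc\,\omega_3,\qquad k=(1+\rho^2+I)\omega_1-\dot\rho=E\omega_1-\dot y/c .$$

Appendix A shows that, given (2), the equations (3) are equivalent to

$$\dot p=\frac{q\dot y}{Dc^2},\qquad \dot q=-Jp\dot s,\qquad \dot k=\Gamma:=hp\,\omega_3-\frac{DT}{A}\omega_3^2-y. \tag{5}$$

This is the model of [1] in different variables. (In the arXiv text of [1], the last term of the equation for $\dot\omega_3$ lacks a factor $\omega_1\omega_3$, which the linearization given there does include.)

### B. Steady states and admissible motions

Every pair $(\vartheta,p)$ with $p>0$ defines a *straight rolling* steady state by

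$$\rho=T,\qquad q=k=0,\qquad u=m_0s,\qquad \mathbf F=\mathbf e_z .$$

It is called *upright* if $\vartheta=0$. The tilted ones are mentioned in [1] but not analyzed there.

Fix a friction coefficient $\mu>0$, a stroke limit $\ell>0$ and a tilt limit $0<\Theta<\pi/2$. Assume $\ell\tan\Theta<m_0$, so that the point mass clears the ground. Then $z$, $h$ and $H$ are bounded away from zero. A motion on $[0,\infty)$ with a locally integrable input is *admissible* if

$$|\rho|\le\ell,\qquad |\vartheta|\le\Theta,\qquad \sqrt{F_1^2+F_h^2}\le\mu N,\qquad v_1\ge0 . \tag{6}$$

The last condition says that the center of gravity does not move backward relative to the heading. No bound on $u$ is imposed, and the path on the ground is free.

### C. Gaits and main results

The first result holds for all values of the limits.

**Theorem 1.**

(i) There is a constant $K=K(m,\mu,\ell,\Theta)$ such that every admissible motion satisfies

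$$\limsup_{t\to\infty}\frac{|\mathbf v(t)|^2}{t}\le K\limsup_{t\to\infty}|\vartheta(t)| .$$

(ii) Let $U>0$. From every upright straight rolling, some smooth input with $|u|\le U$ generates an admissible motion with $\liminf_{t\to\infty}|\mathbf v(t)|^2/t>0$.

To describe the best constant, define a *gait* as a constant tilt $|\vartheta|\le\Theta$ together with a periodic function $\rho(t)$ that has a Lipschitz derivative and satisfies $|\rho|\le\ell$ and

$$\big|Jc^2\ddot\rho+y(1+s\ddot\rho)\big|\le\mu H(1+s\ddot\rho). \tag{7}$$

Its *gain* is

$$\kappa=-\frac{T}{A^3}\Big\langle\frac{\dot\rho^3}{h^2}\Big\rangle , \tag{8}$$

where the brackets denote the time average. Let $\kappa_*$ be the supremum of the gains.

For the second result, assume that

$$\tan\Theta\le\ell,\quad\text{and}\quad |y|<\mu H,\ \ \mu H|s|<Jc^2+ys\quad\text{for all }|\rho|\le\ell,\ |\vartheta|\le\Theta. \tag{9}$$

Then (7) becomes a two-sided bound on the acceleration:

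$$-a_-\le\ddot\rho\le a_+,\qquad a_\pm=\frac{\mu H\mp y}{Jc^2+ys\mp\mu Hs}>0. \tag{10}$$

**Theorem 2.** Assume (9).

(i) Every admissible motion satisfies $\limsup_{t\to\infty}|\mathbf v|^2/t\le\kappa_*$.

(ii) Let $\kappa'<\kappa_*$. From every upright straight rolling, some smooth bounded input generates an admissible motion with $\liminf_{t\to\infty}|\mathbf v|^2/t\ge\kappa'$.

(iii) If $m$ and $\mu$ are fixed and $\ell\to0$ with $\tan\Theta\le\ell$, then (9) holds for small $\ell$, and

$$\kappa_*=\Big(\frac{4\sqrt2}{27}+o(1)\Big)\Big(\frac{\mu\ell}{AJ}\Big)^{3/2}\tan\Theta . \tag{11}$$

As an example, take the parameters of [1]: a 10 kg wheel of radius 0.3 m and a 5 kg point mass. Condition (9) holds for $|r|\le0.3$ m, $\Theta=10^\circ$ and $\mu=0.8$. The leading term of (11) is then about $0.29\ \mathrm{m^2/s^3}$.

## III. Limits of Acceleration

In this section and in Appendix B, an admissible motion is fixed. The constants in $O(\cdot)$ and $\lesssim$ depend only on $m,\mu,\ell,\Theta$.

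### A. Suppression of nutation

The height $z$ is bounded, and $\ddot z\ge-1$ because $N\ge0$. For $t\ge1$, the inequalities $z(t\pm1)\ge z(t)\pm\dot z(t)-\frac12$ bound $\dot z$. Integrating $N=1+\ddot z$ and using the friction cone gives

$$|\dot z(t)|\lesssim1,\qquad \int_t^{t+1}|\mathbf F|\,dt\lesssim1\qquad(t\ge1). \tag{12}$$

Thus $\mathbf v$ and $\mathbf L$ change by $O(1)$ in unit time.

Two exact identities are derived in Appendix A. The function $X=Jc\dot y+I\omega_1$ satisfies

$$\dot X=HF_h-yN-Js\,\omega_1\dot y+(J\rho-IT)\omega_3^2 . \tag{13}$$

With $Y=E/(JDc^2)$,

$$\frac{d}{dt}\Big(p^2+\frac{k^2}{h}+Yq^2\Big)=-\frac{k^2\dot h}{h^2}-\frac{2ky}{h}+\dot Yq^2-\frac{2DT}{Ah}k\,\omega_3^2 . \tag{14}$$

The key estimate is proven in Appendix B.

**Lemma 1.** There is a speed $\bar v=\bar v(m,\mu,\ell,\Theta)$ such that $|\omega_1|+|\omega_3|+|\dot\rho|\lesssim1$ whenever $t\ge1$ and $|\mathbf v(t)|\ge\bar v$.

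At such times, (1) and $v_1\ge0$ also give

$$\omega_2=|\mathbf v|+O(1),\qquad p=A|\mathbf v|+O(1),\qquad k,q=O(1). \tag{15}$$

So the right side of (14) is bounded, which explains the exponent $1/2$. The constant is found by passing to the limit in (14).

### B. The high-speed limit

**Lemma 2.** Let $\tau\ge1$ and $|\mathbf v(t_j)|\to\infty$. Along a subsequence, $\vartheta(t_j+\cdot)$ and $\rho(t_j+\cdot)$ converge uniformly on $[0,\tau]$ to a constant $\vartheta_\infty$ and a function $\rho_\infty$ with $|\dot\rho_\infty|\lesssim1$. The limit satisfies (7) in the sense of measures on $(0,\tau)$, and

$$\limsup_{j\to\infty}\big(p(t_j+\tau)^2-p(t_j)^2\big)\le-\frac{T_\infty}{A}\int_0^\tau\frac{\dot\rho_\infty^3}{h_\infty^2}\,dt+O(1). \tag{16}$$

The last term is independent of $\tau$.

*Proof.* Shift the time intervals to $[0,\tau]$. By (12), Lemma 1 applies throughout them for large $j$. The Arzelà–Ascoli theorem gives the uniform limits.

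*Weak limits.* Put $\Omega_j=\omega_2(t_j)\to\infty$. The difference $\omega_2-\Omega_j$ is bounded, so (3) gives

$$J\Omega_j\omega_3=\tfrac{d}{dt}(I\omega_1)+R_j,\qquad J\Omega_j\omega_1=-\tfrac{d}{dt}(I\omega_3)+R_j',$$

with $R_j,R_j'$ bounded in $L^1$. Multiplying these by $I\omega_3$ and $I\omega_1$ and subtracting shows that

$$J\Omega_jI(\omega_3^2-\omega_1^2)-\tfrac{d}{dt}(I^2\omega_1\omega_3)$$

is also bounded in $L^1$. Division by $\Omega_j$ yields

$$\omega_1\rightharpoonup0,\qquad\omega_3\rightharpoonup0,\qquad I(\omega_3^2-\omega_1^2)\rightharpoonup0 \tag{17}$$

as distributions. The functions are bounded, so the convergence is also weak-$*$ in $L^\infty$. In particular, $\vartheta_\infty$ is constant.

*Strong limits.* The functions $\rho\omega_3=\omega_2-v_1$, $X$ and $\dot z$ are bounded. Their variations are uniformly bounded by (2), (3), (12) and (13). By Helly's theorem, a subsequence converges in $L^2$, and (17) identifies the limits:

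$$\rho\omega_3\to0,\qquad X\to Jc_\infty^2\dot\rho_\infty,\qquad \dot z\to s_\infty\dot\rho_\infty .$$

Multiplying the last relation of (17) by $\rho^2/I$ and integrating gives $\rho\omega_1\to0$ in $L^2$.

By (1), $s\dot y=c\dot z-\rho\omega_1$, so $s\dot y$ converges in $L^2$. Hence $sI\omega_1=sX-Jcs\dot y$ also converges in $L^2$, and its weak limit is zero. Using (17) once more for $s\omega_3$, we obtain

$$(\rho^2+s^2)(\omega_1^2+\omega_3^2)\to0\quad\text{in }L^1. \tag{18}$$

*Friction.* By (18), the last two terms of (13) tend to zero in $L^1$. Therefore, as measures,

$$N\rightharpoonup1+s_\infty\ddot\rho_\infty,\qquad HF_h-yN\rightharpoonup Jc_\infty^2\ddot\rho_\infty .$$

The inequalities $\pm HF_h\le\mu HN$ pass to the limit and give (7).

*Gain.* Integrate (14). The function $Y$ is invariant under $(\rho,\vartheta)\mapsto(-\rho,-\vartheta)$, so $|\dot Y|\lesssim|\rho|+|s|$. By (18), the last two terms of (14) vanish in the limit.

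The second term converges weakly to $2y_\infty\dot\rho_\infty/h_\infty$. This is the derivative of a bounded function of $\rho_\infty$, so its integral is $O(1)$.

In the first term, $A\dot h=T\dot\rho+\rho\omega_1/c^2$, and $\rho\omega_1\to0$. If $\vartheta_\infty=0$, the whole term tends to zero. Otherwise, (18) gives $\omega_1\to0$ in $L^2$, and the convergence of $X$ gives $\dot\rho\to\dot\rho_\infty$ and $k\to-\dot\rho_\infty$ in $L^2$. In both cases the limit is the integral in (16). Finally, $k^2/h+Yq^2=O(1)$ by (15). ∎

### C. Upper bounds

*Proof of Theorems 1(i) and 2(i).* Suppose that $\bar\kappa\ge0$ is such that the right side of (16) is at most $A^2\bar\kappa\tau+O(1)$ for every $\tau$ and every limit. Then for each $\tau$ there is a threshold $v_\tau\ge\bar v$ such that, for $t\ge1$,

$$|\mathbf v(t)|\ge v_\tau\quad\Longrightarrow\quad p(t+\tau)^2-p(t)^2\le A^2\bar\kappa\tau+O(1).$$

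Otherwise a sequence of violations would contradict Lemma 2.

Sample the motion at the times $n\tau$. The speed changes by $O(\tau)$ between samples, so all runs of consecutive samples above the threshold start at uniformly bounded speeds. Summing over a run and using (15) gives $\limsup|\mathbf v|^2/t\le\bar\kappa+O(1/\tau)$. Letting $\tau\to\infty$ removes the last term.

For Theorem 1(i), we have $|\dot\rho_\infty|\lesssim1$ and $|\vartheta_\infty|\le\limsup|\vartheta|$. So one may take $\bar\kappa=K\limsup|\vartheta|$.

For Theorem 2(i), the limit satisfies (10), and so $\dot\rho_\infty$ is Lipschitz. An interval on which $\rho_\infty$ is monotone contributes $O(1)$ to (16). We may thus discard the parts before the first and after the last zero of $\dot\rho_\infty$, or the whole interval if there is no zero. Since $a_\pm$ have a positive lower bound, the remaining part can be closed into a gait by a monotone rest-to-rest move of duration $O(1)$. So one may take $\bar\kappa=\kappa_*$. ∎

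## IV. Speed Control of the Unicycle

### A. Inverse dynamics

For $p>0$, let $b=pq$, $\varepsilon=p^{-2}$ and $\mathbf x=(\vartheta,\rho,b,\varepsilon)$. Then

$$\Gamma(\mathbf x)=\frac{hb}{Dc}-\frac{\varepsilon Tb^2}{ADc^2}-y .$$

Prescribe a smooth function $k(t)$. The definition of $k$ and the equations (5), with the last one differentiated, become

$$
\begin{aligned}
(1+\rho^2+I)\dot\vartheta-\dot\rho&=k,&\qquad Jc\dot\vartheta+\varepsilon\dot b&=\frac{\varepsilon^2b^2\dot y}{Dc^2},\\
\dot\Gamma&=\ddot k,&\dot\varepsilon&=-\frac{2\varepsilon^2b\dot y}{Dc^2}.
\end{aligned}\tag{19}
$$

This is a linear system for $\dot{\mathbf x}$. Its coefficients are smooth across $\varepsilon=0$, which represents infinite speed. It is nonsingular in the two situations that are needed:

- At $\varepsilon=0$, it gives $\dot\varepsilon=\dot\vartheta=0$ and $\dot\rho=-k$, while $\partial\Gamma/\partial b\ne0$.
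- At a straight rolling, the homogeneous system gives $\dot\varepsilon=0$, $\dot y=cI\dot\vartheta=-\varepsilon I\dot b/J$ and $\big(h/(Dc)+\varepsilon I/J\big)\dot b=0$. Hence $\dot{\mathbf x}=0$.

Near these states, (19) is a smooth differential equation. Start it at a straight rolling, with $k\in C_c^\infty(0,\tau)$. Then $\Gamma=\dot k$ and $\varepsilon>0$ hold throughout. The solution is therefore a motion of the unicycle, with $\mathbf F$ and $u$ given by (2) and (4). It satisfies

$$\frac{d}{dt}(Js+\varepsilon b)=-\frac{\varepsilon^2b^2\dot y}{Dc^2},\qquad \frac{d}{dt}p^2=\frac{2b\dot y}{Dc^2}. \tag{20}$$

Motions of this kind that end at a straight rolling are steady near both ends, so they can be concatenated smoothly.

### B. Changing the tilt and the speed

The following statement is proven in Appendix C.

**Lemma 3.** Let $0<\vartheta_1\le\Theta$, $\tan\vartheta_1\le\ell$ and $m_0\sin\vartheta_1\le U$. Any two straight rollings with tilts in $[0,\vartheta_1)$ are joined by a smooth motion of finite duration that is steady near both ends and satisfies (6) and $|u|\le U$.

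The unicycle can thus be brought to a tilted state of arbitrarily high speed. The time this takes does not affect the asymptotic growth.

### C. Accelerating along a gait

Call a gait *strict* if it is smooth, has $\rho\equiv T$ near $t=0$, and satisfies all its defining inequalities strictly. Its *nominal input* is $m\ddot\rho+m_0(cF_h+sN)$, where

$$N=1+s\ddot\rho,\qquad HF_h=Jc^2\ddot\rho+yN. \tag{21}$$

**Lemma 4.** Let a strict gait $(\vartheta^\circ,\rho^\circ)$ have gain $\kappa>\kappa'>0$. From straight rolling with tilt $\vartheta^\circ$ and sufficiently large $p$, some smooth input generates an admissible motion with $\liminf|\mathbf v|^2/t\ge\kappa'$. As the initial $p$ tends to infinity, this input tends uniformly to the nominal one.

*Proof.* Let $\tau$ be the period, and choose $\chi\in C_c^\infty(0,\tau)$ with integral one. Solve (19) on $[0,\tau]$ with $k=-\dot\rho^\circ+\zeta\chi$, starting from $(\vartheta_0,\tan\vartheta_0,0,\varepsilon_0)$.

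For $\varepsilon_0=0$, the tilt is constant and $y(\tau)=-c\zeta$. The implicit function theorem gives a smooth $\zeta(\vartheta_0,\varepsilon_0)$ near $(\vartheta^\circ,0)$, vanishing at that point, for which $y(\tau)=0$. Since $\Gamma=0$ at $t=\tau$ and $\varepsilon b$ is small, also $b(\tau)=0$. Each period thus ends at a straight rolling.

Next consider the forces. Since $\omega_3=\sqrt\varepsilon\,b/(Dc)$, equations (2), (3) and (5) give

$$F_1=O(\sqrt\varepsilon),\qquad F_h=\ddot y+\frac{b}{ADc^2}+O(\varepsilon).$$

At $(\vartheta^\circ,0)$ we have $\rho=\rho^\circ$ and $hb/(Dc)=y-\ddot\rho$. Because $cH-1=Jc^2+ys$, the forces tend to (21), and the input tends to the nominal one. By strictness, (6) holds over the period whenever $(\vartheta_0,\varepsilon_0)$ is near $(\vartheta^\circ,0)$ and $\varepsilon_0>0$.

By (20), the change of $s$ over one period is $O(\varepsilon_0^2)$. The change of $p^2$ extends continuously to $(\vartheta^\circ,0)$, where it equals

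$$2\int_0^\tau\frac{(y-\ddot\rho)\dot\rho}{h}\,dt=-\frac TA\int_0^\tau\frac{\dot\rho^3}{h^2}\,dt=A^2\kappa\tau .$$

Now iterate. As long as $(\vartheta_n,\varepsilon_n)$ remains in a small neighborhood of $(\vartheta^\circ,0)$, we have $p_n^2\ge p_0^2+nA^2\kappa'\tau$. The accumulated change of tilt is then $O(\sum\varepsilon_n^2)=O(p_0^{-2})$, with constants depending on the gait and on $\kappa'$. For large $p_0$, induction shows that the neighborhood is never left. Since $p=A|\mathbf v|+O(1)$, the claim follows. ∎

*Proof of Theorem 1(ii).* Choose $\vartheta_1$ as in Lemma 3 and a tilt $0<\vartheta<\vartheta_1$. Take $w\in C_c^\infty(0,\tau)$ with $\int\dot w^3>0$, and extend $\rho=T-\lambda w$ periodically. For small $\lambda>0$, this is a strict gait with positive gain. Its nominal input is close to $m_0s<U$. Apply Lemma 3 and then Lemma 4. ∎

*Proof of Theorem 2(ii).* The preceding gait shows that $\kappa_*>0$, so we may assume $\kappa'>0$. Take a gait with gain above $\kappa'$. By the symmetry $(\rho,\vartheta)\mapsto(-\rho,-\vartheta)$, its tilt may be taken positive.

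Slowing the gait slightly gives a uniform margin in (10). Multiplying $\rho$ and $\vartheta$ by a factor just below one then makes the other inequalities strict, and gives $T<\ell$. Repeat the gait many times, starting and ending at a turning point. Connect this point to a pause at $\rho=T$ by slow moves, and mollify. The result is a strict gait whose gain still exceeds $\kappa'$. Apply Lemma 3 with $\vartheta_1=\Theta$ and $U=1$, and then Lemma 4. ∎

### D. The optimal gait for short strokes

*Proof of Theorem 2(iii).* As $\ell\to0$, we have $y,s\to0$ and $H\to A$ uniformly, so (9) holds. Moreover, $h\to1$ and $a_\pm\to a=\mu A/J$, and every gait has $\dot\rho^2=O(\ell)$. Scaling length by $\ell$ and time by $\sqrt{\ell/a}$ gives

$$\kappa_*=(K_*+o(1))\,A^{-3}(a\ell)^{3/2}\tan\Theta ,$$

where $K_*$ is the supremum of $-\langle\dot x^3\rangle$ over periodic functions with $|x|\le1$ and $|\ddot x|\le1$. It remains to show that $K_*$ equals $K_0=4\sqrt2/27$.

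Split a period into strokes, that is, maximal intervals with $\dot x\ne0$, and the times of rest. At the fraction $\alpha$ of a stroke of length $d\le2$, the speed $V$ is at most

$$V_+(\alpha)=2\sqrt{\min(\alpha,1-\alpha)} .$$

The stroke contributes $d\int_0^1(\pm V^2-K_0/V)\,d\alpha$ to $\int(-\dot x^3-K_0)\,dt$, with the plus sign when $x$ decreases. The times of rest contribute a nonpositive amount.

For decreasing strokes, the integrand is maximized pointwise by $V_+$. For increasing strokes, it is maximized by $V_-=\min(V_+,\sqrt2/3)$, since $(K_0/2)^{1/3}=\sqrt2/3$. The two kinds of stroke have the same total length. So $K_*\le K_0$ follows if the two maximal integrals add up to zero.

For $d=2$, the profiles $V_+$ and $V_-$ form a feasible cycle with

$$-\int\dot x^3dt=2-\frac{34}{81}=\frac{128}{81},\qquad \int dt=2\sqrt2+\frac{10\sqrt2}{3}=\frac{16\sqrt2}{3}.$$

The ratio of these numbers is $K_0$. Hence the sum is indeed zero, and the bound is attained. ∎

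In this limiting gait, the wheel leans as far as allowed. The mass is thrown toward the lower end of the axle as fast as friction permits, and it is brought back at one third of the peak speed of the throw.

## V. Conclusion

The steering actuator of the unicycle was shown to be sufficient for unbounded acceleration without slipping. For forward motion with limited stroke and tilt, the optimal growth of the speed has order $\sqrt t$. The same order is obtained with arbitrarily weak and with unlimited actuators, and it is lost if the tilt tends to zero. Under (9), the best constant for an unlimited actuator is $\kappa_*$.

The model contains no rolling resistance or air drag, and the constructed inputs are computed from the exact model. Their stabilization by feedback, the best constant outside (9), and motions that violate $v_1\ge0$ are not treated here.

## Appendix A. Derivation of the Momentum Equations

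The frame $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ rotates with angular velocity $(\omega_1,T\omega_3,\omega_3)$, and the contact force has the moment $(zF_h-yN,\,-F_1,\,\rho F_1)$. This gives (3). The axial accelerations of the point mass and the wheel center differ by $\ddot r-r(\omega_1^2+\omega_3^2)$. By Newton's law, this difference equals $u/m_0-(F_2-u)/m$, which is (4).

Since $p=v_1+J\omega_2$, the second equation of (3) and the first of (2) give

$$\dot p=\dot\psi\dot y=\omega_3\big(\dot\rho-(1+\rho T)\omega_1\big).$$

In the third equation of (3), substitute $F_1=-J\dot\omega_2$ and $A\omega_2=p+\rho\omega_3$. The result is

$$\tfrac{d}{dt}(D\omega_3)-DT\omega_1\omega_3=-Jp\,\omega_1 ,$$

that is, $\dot q=-Jp\dot s$. Differentiating $k=I\omega_1+y\dot z-z\dot y$ and using the first equation of (3) gives

$$\dot k=p\,\omega_3+T\omega_3(\rho v_1-I\omega_3)-y .$$

With $Av_1=p-J\rho\omega_3$, this is $\dot k=\Gamma$. All these steps are reversible.

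To obtain (13), differentiate $X$ and insert the first equation of (3) together with $c\ddot y=cF_h-\omega_3v_1$.

To obtain (14), write $p\dot p=p\,\omega_3(E\omega_1-k)$ and substitute the following consequences of (5):

$$p\,\omega_1\omega_3=-\frac{q\dot q}{JDc^2},\qquad p\,\omega_3=\frac1h\Big(\dot k+y+\frac{DT}{A}\omega_3^2\Big).$$

## Appendix B. Proof of Lemma 1

The idea is that some nutation period is almost force-free, while a free precession of large amplitude is incompatible with rolling.

Let $t_0\ge1$, $|\mathbf v(t_0)|\ge\bar v$ and $\Lambda=|\mathbf L(t_0)|$. Since $y$ is bounded, $\dot y=O(1)$ at some instant of $[t_0,t_0+1]$. At that instant, (1) and (12) give $|\mathbf v|\lesssim|\mathbf L|+1$. So for large $\bar v$, the number $\Lambda$ is large, and on the whole interval

$$\Lambda/2\le|\mathbf L|\le2\Lambda,\qquad|\mathbf v|\lesssim\Lambda .$$

*1) An almost force-free period.* Let $\bar I=J/2+\nu\ell^2$, and divide $[t_0,t_0+1]$ into $\lfloor\Lambda/(4\pi\bar I)\rfloor$ equal parts. By (12), one part $[t_1,t_2]$ has $\int|\mathbf F|\lesssim1/\Lambda$. Let $\mathbf v^\circ$ and $\mathbf L^\circ$ be the values at $t_1$.

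The axle obeys $\dot{\mathbf e}_2=\mathbf L\times\mathbf e_2/I$. Let $\mathbf n$ solve $\dot{\mathbf n}=\mathbf L^\circ\times\mathbf n/I(t)$ with $\mathbf n(t_1)=\mathbf e_2(t_1)$. During $[t_1,t_2]$, it traverses a full circle about $\mathbf L^\circ$, and

$$|\mathbf v-\mathbf v^\circ|+|\mathbf L-\mathbf L^\circ|\lesssim\Lambda^{-1},\qquad|\mathbf e_2-\mathbf n|\lesssim\Lambda^{-2}.$$

In particular, the elevation angle on this circle is at most $\Theta'=(\Theta+\pi/2)/2$ in modulus.

The axle determines the frame through $\mathbf e_1=\mathbf e_2\times\mathbf e_z/|\mathbf e_2\times\mathbf e_z|$. Call a quantity *frozen* if it is computed from $(\mathbf n,\mathbf v^\circ,\mathbf L^\circ)$ instead of $(\mathbf e_2,\mathbf v,\mathbf L)$. Each component $v_i$ and $L_i$ differs from its frozen value by $O(1/\Lambda)$.

*2) Position of the circle.* If the circle separated the poles $\pm\mathbf e_z$, the frozen heading would take every horizontal direction. The horizontal part of $\mathbf v^\circ$ is large, so this would contradict $v_1\ge0$.

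Hence the circle bounds a spherical cap containing neither pole. Let $\delta$ be the angular radius of the cap and $\gamma$ the elevation of its center $\pm\mathbf L^\circ/|\mathbf L^\circ|$. Then $|\gamma|+\delta\le\Theta'$. In suitable horizontal axes, the circle is

$$\mathbf n=\cos\delta\,(0,\cos\gamma,\sin\gamma)+\sin\delta\,(\sin\beta,\,-\sin\gamma\cos\beta,\,\cos\gamma\cos\beta).$$

Write $L_\perp=(L_1^2+L_3^2)^{1/2}$ and $W=L_\perp(t_1)=|\mathbf L^\circ|\sin\delta$.

*3) The rolling condition.* By (1), the true motion satisfies

$$\Phi:=(v_1-L_2/J)L_1+v_3L_3=(-\rho\omega_3)I\omega_1+(\rho\omega_1)I\omega_3=0 .$$

Each of the four factors is $O(L_\perp)=O(W+1/\Lambda)$. Therefore the frozen value of $\Phi$ is $O((W+1)/\Lambda)$ on the entire circle.

On the other hand, $\Phi=\mathbf v\cdot\mathbf L-L_2v_2-L_1L_2/J$. The frozen $L_2$ is constant, and the frozen $L_1L_2$ equals

$$-|\mathbf L^\circ|\,W\cos\delta\cos\gamma\,\sin\beta\;f(n_z),\qquad f(x)=(1-x^2)^{-1/2}.$$

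So the part of the frozen $\Phi$ that is odd in $\beta$ is

$$\sin\beta\,\Big(\mathrm{const}+J^{-1}|\mathbf L^\circ|\,W\cos\delta\cos\gamma\,f(n_z)\Big).$$

Divide by $\sin\beta$ and take the second difference over $\beta=\pi/3,\pi/2,2\pi/3$. The corresponding values of $n_z$ are equally spaced, with step $\frac12\sin\delta\cos\gamma$. Since $f''\ge1$ and $\cos\delta,\cos\gamma\ge\cos\Theta'$, this gives

$$W^3/\Lambda\lesssim(W+1)/\Lambda .$$

Thus $W\lesssim1$.

*4) Extension to the unit interval.* The gyroscopic terms of (3) cancel in the derivative of $L_\perp^2$, so $|\dot L_\perp|\lesssim|\mathbf F|$. By (12), $\omega_1$ and $\omega_3$ are $O(1)$ on $[t_0,t_0+1]$.

Now (13) gives $|\dot X|\lesssim1+|\mathbf F|+|X|$, and $X=O(1)$ at the instant where $\dot y=O(1)$. Gronwall's inequality bounds $X$ on the whole interval. This bounds $\dot y$, and hence also $\dot\rho=(\dot y+z\omega_1)/c$. ∎

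## Appendix C. Proof of Lemma 3

Replacing $k(t)$ by $-k(\tau-t)$ in (19) reverses the solution $\mathbf x(t)$. This changes the sign of $F_1$ and preserves $F_h$, $N$, $v_1$ and $u$. Being joined by a finite concatenation of such motions, subject to (6) and $|u|\le U$, is therefore an equivalence relation.

The set $(0,\vartheta_1)\times(0,\infty)$ of pairs $(\vartheta,p)$ is connected. So it suffices to join each of its points to all nearby points, and each upright state to some point of this set. The constraints hold strictly at all these states, so small maneuvers satisfy them.

*1) Small maneuvers.* Fix a straight rolling and put $\xi=q/p=\varepsilon b$. Then (20) reads

$$\frac{d}{dt}(Js+\xi)=-\frac{\xi^2\dot y}{Dc^2},\qquad\frac{d}{dt}\log p=\frac{\xi\dot y}{Dc^2}. \tag{22}$$

Let $w$ have small norm $\lambda$ in a fixed finite-dimensional subspace of $C_c^\infty(0,\tau)$. Take $k=\dot w+\zeta\chi$, where $\chi\in C_c^\infty(0,\tau)$ has integral one. In the expansions below, coefficients are evaluated at the initial state. The linearized equations are

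$$ck=-I\dot\xi/J-\dot y,\qquad \dot k=p^2h\,\xi/(Dc)-y .$$

With $B=p^2h/(Dc)+I/J>0$, they give $\xi(\tau)=-c\zeta/B$. By the implicit function theorem, a smooth choice $\zeta=O(\lambda^2)$ achieves $\xi(\tau)=0$ in the nonlinear system. Then $\Gamma=0$ gives $y(\tau)=0$.

The maneuver thus ends at a straight rolling, and $(\xi,y)$ traces a closed curve. Up to $O(\lambda^2)$ in $C^1$, this curve is

$$\xi=(\ddot w-cw)/B,\qquad y=-cw-I\xi/J .$$

Integration by parts gives, up to $O(\lambda^4)$,

$$
\begin{aligned}
M_1&:=\oint\xi^2dy=-\frac{c}{B^2}\int(\dot w\ddot w^2+c\dot w^3)\,dt,\\
M_2&:=\oint\xi y\,dy=-\frac{c^2}{2B}\int\dot w^3dt-\frac{I}{2J}M_1 .
\end{aligned}\tag{23}
$$

By (22), the change of tilt is given by

$$\Delta s=-\frac{M_1}{JDc^2}+O(\lambda^4). \tag{24}$$

*2) The change of speed.* Hold $p$ and $Js+\xi$ at their initial values, so that $\vartheta$, $\rho$ and $\Gamma$ become functions of $(\xi,y)$. On this plane, define the one-forms

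$$\eta_1=\frac{\xi\,dy}{Dc^2},\qquad\eta_2=\Gamma\Big(E\,d\vartheta-\frac{dy}{c}\Big)=-\frac{\Gamma}{c}\Big(\frac EJ\,d\xi+dy\Big),$$

whose coefficients vary with $(\xi,y)$.

Along the true motion, $Js+\xi$ varies by $O(\lambda^3)$ in $C^1$, and $p$ varies by $O(\lambda^2)$. Every term of $\Gamma$ that contains $p$ also contains $\xi$. Holding the two quantities fixed therefore changes $\Gamma$ and $k$ by $O(\lambda^3)$, while both are $O(\lambda)$. Since $\int\Gamma k\,dt=\int\dot kk\,dt=0$, we get

$$\oint\eta_2=O(\lambda^4),\qquad\Delta\log p=\oint\eta_1+O(\lambda^4). \tag{25}$$

The form $d\eta_1$ is nonzero at the origin, so $d\eta_2=-Z\,d\eta_1$ for a smooth function $Z$. On the line $\xi=0$,

$$\Gamma=-y,\qquad \partial_\xi\Gamma=\frac{p^2h}{Dc},\qquad \partial_\xi\frac1c=-\frac{T}{Jc^2},\qquad y=c(\rho-T).$$

Consequently,

$$Z(0,y)=p^2h+\frac{Dc}{J}\Big(\frac{yT}{c}+\partial_y(yE)\Big)=p^2h+\frac{Dc}{J}\Big(I+(2\nu+3)\rho(\rho-T)\Big).$$

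Since $dD/d\rho=3\nu\rho$, at the origin we have $Z>0$ and

$$Z_y=\frac Tc\Big(\frac{p^2}{A}+\frac cJ\big(3\nu I+(4\nu+3)D\big)\Big). \tag{26}$$

This is nonzero at every speed, provided that $\vartheta\ne0$.

Now $d\big(\eta_2+Z(0,0)\eta_1\big)=-\big(Z-Z(0,0)\big)d\eta_1$. Expand the right side to first order, take a primitive with respect to $\xi$, and use (25). This yields

$$\Delta\log p=-\frac{\frac12Z_\xi M_1+Z_yM_2}{ZDc^2}+O(\lambda^4). \tag{27}$$

By (23), (24), (26) and (27), if $\vartheta\neq0$, the cubic part of $(\Delta s,\Delta\log p)$ is an invertible linear function of $\big(\int\dot w^3,\int\dot w\ddot w^2\big)$.

*3) Reaching a neighborhood.* Let $\phi\ge0$ be a nonzero smooth bump. Define $w_1$ by $\dot w_1(t)=\phi(t)-2\phi(2t-t')$, with $t'$ chosen so that the two terms have disjoint supports. Then $w_1$ can be taken compactly supported, and

$$\int\dot w_1^3=-3\int\phi^3\ne0,\qquad\int\dot w_1\ddot w_1^2=-15\int\phi\dot\phi^2\ne0 .$$

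Let $w_2$ be a translate of $w_1(2t)$ whose support is disjoint from that of $w_1$, and choose the time interval to contain both supports. For $w_2$, the two integrals are multiplied by $4$ and $16$, respectively. The two pairs of integrals are thus linearly independent.

Take $w=\alpha_1^{1/3}w_1+\alpha_2^{1/3}w_2$, with real cube roots. For $\vartheta\ne0$, the outcome of the maneuver is a continuous map

$$(\Delta s,\Delta\log p)=\mathbf M\boldsymbol\alpha+O(|\boldsymbol\alpha|^{4/3})$$

with an invertible matrix $\mathbf M$. By Brouwer's fixed point theorem, the image of every small ball contains a neighborhood of zero.

For $\vartheta=0$, choose $w$ so that the cubic part of $M_1$ is negative. Then (24) gives a small positive final tilt. ∎
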